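\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{On the confidentiality of controller states in a stationary\\ linear Gaussian loop: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who reads the sensors of a control loop may try to reconstruct the state of the controller. Consider a stable linear Gaussian loop in steady state, with positive definite measurement noise covariance, in which the process noise excites every plant mode on the unit circle. Umsonst and Sandberg showed that an attacker who knows the model can make the error in the controller state vanish if and only if the controller has no pole outside the closed unit disc. The error covariance of the plant state then tends to that of the operator's steady state Kalman filter. Their proof relies on the convergence theory of Riccati equations for nonstabilizable systems. We give a short, self-contained proof of the full statement without that theory. Correlating the loop with a random variable orthogonal to all past measurements reduces the question to whether a matrix has an orbit that decays backwards in time. Controller poles on the unit circle need no separate treatment. The proof also shows that the limiting error in the controller state spans exactly the unstable subspace of the controller.
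\end{abstract}

\section{Introduction}
Feedback loops in power grids and process plants are often closed over communication links that an intruder can read. Reading can be the first stage of a sensor attack. Some strategies for evading an anomaly detector, such as that of \citet{MR}, require the controller's internal state. It therefore matters whether this state can be inferred from the measurements alone.

\citet{US} settled this question for a stable linear Gaussian loop in steady state, under the assumptions recalled in Section~\ref{sec:problem}. Their main result, Theorem~1 of that paper, concerns the error covariance of the attacker's Kalman filter for the joint state of plant and controller. This covariance converges to $\diag(P,0)$ if and only if the controller's system matrix has spectral radius at most one. Here, $P$ is the strong solution of the plant's algebraic Riccati equation (ARE).

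Their proof verifies that $\diag(P,0)$ solves the ARE of the joint system, determines when it is the strong solution, and compares it with the initial covariance. Existence and uniqueness of strong solutions, and the convergence itself, are then taken from Theorems~3.2 and~4.2 of \citet{dSGG}. Those theorems carry the difficulty. From the attacker's point of view no noise excites the controller, so the textbook convergence theorem for stabilizable systems does not cover even a controller with an integrator.

\subsection{Contributions}
Our contribution is a direct proof of the same theorem, with no additional hypothesis. By stationarity, the attacker's limiting error is the error given the infinite past, so convergence is immediate. To locate this error, we correlate the loop with a random variable that is orthogonal to the past measurements. This gives a deterministic trajectory with zero output that decays backwards in time. Along it the controller receives no input, so only its unstable modes can be present. Conversely, every unstable mode occurs in such a trajectory, because the measurement noise can cancel its output. One matrix identity then identifies the plant block as $P$.

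Beyond linear algebra, we use only the Kalman filter equations and elementary facts about orthogonal projections. No result on existence, uniqueness, comparison or convergence for Riccati equations is invoked. As a by-product, we obtain the linear combinations of controller states that remain confidential, and a lower bound on their estimation error.

\subsection{Related work}
The convergence theory behind the original proof is due to \citet{CGS} and \citet{dSGG}; see \citet{CW} for continuous time. It covers many initial covariances, whereas our argument exploits the stationary one that the theorem prescribes. \citet{RQM} avoid Riccati algebra by an optimization argument, but their subject is the stability of the filter's noise-free error dynamics. Controller confidentiality has since been studied experimentally \citep{USexp} and for nonlinear systems without noise \citep{Chong}. We are not aware of another proof of the theorem in this later work.

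The closest ideas come from geometric stochastic realization theory. \citet{LMP} and \citet{LM} relate the part of the state that is determined by the output to the zero dynamics of a spectral factor. Proposition~\ref{prop:range} below is a statement of this kind, and we claim only its short derivation and its use here, not the principle. \citet{vH} likewise studies perfect filtering through the infinite past of a stationary model. For models without process noise, \citet{Boc} show that the error covariance collapses onto the unstable and neutral directions. The same spectral threshold appears in the dual problem of null controllability with vanishing energy \citep{PZ}.

Three devices in the proof are familiar. Cancelling an output along a trajectory is the mechanism of zero dynamics attacks \citep{TSSJ}. The random variable in \eqref{eq:zeta} is the score for a shift of the noise mean, as in the Cram\'er--Rao bound. The eigenvector computation and the difference identity in Lemma~\ref{lem:plant} are standard in Riccati theory \citep{LR}. All three are carried out in full below.

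\subsection{Notation}
We write $\rho(M)$ for the spectral radius of $M$, $\im M$ for its range, and $q^H$ for the conjugate transpose of $q$. A matrix is stable if $\rho(M)<1$. Symmetric matrices are compared in the semi-definite order. The \emph{unstable subspace} $\U(M)$ of a real square matrix consists of the real vectors in the sum of its generalized eigenspaces with $|\lambda|>1$. Thus $\U(M)=\{0\}$ if and only if $\rho(M)\le1$. Finally, $L^2$ is the Hilbert space of real square-integrable random variables, with inner product $\E\{\xi\zeta\}$.

\section{Problem formulation}\label{sec:problem}
We recall the setting of \citet{US}, first for the loop and then for the attacker.

\subsection{Model of the closed loop}
The plant, with state $x(k)\in\R^{n_x}$, and the controller, with state $x_c(k)\in\R^{n_c}$, are
\begin{align}
x(k+1)&=Ax(k)+Bu(k)+w(k), & y(k)&=Cx(k)+v(k),\label{eq:plant}\\
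x_c(k+1)&=A_cx_c(k)+B_cy(k), & u(k)&=C_cx_c(k)+D_cy(k).\label{eq:controller}
\end{align}
The noises are $w(k)\sim\mathcal N(0,\Sigma_w)$ and $v(k)\sim\mathcal N(0,\Sigma_v)$, with $\Sigma_w\ge0$ and $\Sigma_v>0$. The noise vectors for $k\geq0$ and the initial state of the loop are mutually independent. Put
\[
z=\begin{bmatrix}x\\x_c\end{bmatrix},\quad
\eta=\begin{bmatrix}w\\0\end{bmatrix},\quad
A_z=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\quad
G=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\quad
C_z=\begin{bmatrix}C&0\end{bmatrix},
\]
as well as $Q=\diag(\Sigma_w,0)$ and $A_z'=A_z+GC_z$. The closed loop is then
\begin{equation}\label{eq:loop}
z(k+1)=A_z'z(k)+\eta(k)+Gv(k),\qquad y(k)=C_zz(k)+v(k).
\end{equation}

\begin{assumption}\label{as:stable}
The matrix $A_z'$ is stable.
\end{assumption}

\begin{assumption}\label{as:steady}
The loop starts in steady state: $z(0)\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0=A_z'\Sigma_0(A_z')^T+Q+G\Sigma_vG^T$.
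\end{assumption}

\begin{assumption}\label{as:circle}
Every mode of $A$ on the unit circle is controllable from $\Sigma_w^{1/2}$. That is, no $q\ne0$ satisfies $q^H\Sigma_w=0$ and $q^HA=\lambda q^H$ with $|\lambda|=1$.
\end{assumption}

\citet{US} also assume that the plant is stabilizable and detectable and that the controller is minimal. The first two properties follow from Assumption~\ref{as:stable}, and we do not need the third.

\subsection{The attacker and its goal}
\begin{assumption}\label{as:attacker}
The attacker knows the matrices in \eqref{eq:plant} and \eqref{eq:controller} and the noise covariances. Its estimate $\hat x_c(k)$ is a function of $y(0),\dots,y(k-1)$ only.
\end{assumption}

In particular, neither $u(k)$ nor $z(0)$ is observed.

\begin{problem}\label{prob}
Find unbiased estimates $\hat x_c(k)$ such that the covariance of $x_c(k)-\hat x_c(k)$ tends to zero as $k\to\infty$.
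\end{problem}

\section{Estimating $x_c(k)$ from past measurements}\label{sec:proof}
We first express the limiting error of the optimal attack through correlations. We then locate its range and identify the plant block.

\subsection{The optimal attack and its limit}
Among all functions of $y(0),\dots,y(k-1)$, the conditional mean of $z(k)$ has the smallest mean square error matrix, and it is unbiased. Let $\Sigma_z(k)$ be its error covariance, and let $\Sigma_c(k)$ be the lower right $n_c\times n_c$ block. We can write \eqref{eq:loop} as $z(k+1)=A_zz(k)+\eta(k)+Gy(k)$, where the last term is observed. Hence the Kalman filter equations \citep{AM} give $\Sigma_z(0)=\Sigma_0$ and
\begin{equation}\label{eq:rde}
\Sigma_z(k+1)=A_z\Sigma_z(k)A_z^T+Q-A_z\Sigma_z(k)C_z^T\big(C_z\Sigma_z(k)C_z^T+\Sigma_v\big)^{-1}C_z\Sigma_z(k)A_z^T.
\end{equation}

Extend the independent noise sequences to all integer times and realize the state as
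\begin{equation}\label{eq:series}
z(j)=\sum_{i\ge0}(A_z')^i\big(\eta(j-1-i)+Gv(j-1-i)\big),\qquad j\in\mathbb Z.
\end{equation}
By Assumptions~\ref{as:stable} and~\ref{as:steady}, this is a stationary solution of \eqref{eq:loop} with the prescribed law for $j\ge0$.

Let $\Y_k\subset L^2$ be the span of the entries of $y(-k),\dots,y(-1)$, and let $\Y$ be the closure of $\bigcup_k\Y_k$. For centred jointly Gaussian variables, conditional means are orthogonal projections. By stationarity, $\Sigma_z(k)$ is therefore the covariance of the residual of $z(0)$ after entrywise projection onto $\Y_k$. These spaces increase, so the projections converge in $L^2$ to the projection onto $\Y$. Denoting by $e$ the residual of $z(0)$ after projection onto $\Y$, we obtain
\begin{equation}\label{eq:limit}
\Sigma_z(k)\ \downarrow\ \bar\Sigma_z:=\E\{ee^T\}.
\end{equation}
We write $\bar\Sigma_c$ for the lower right block of $\bar\Sigma_z$.

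For $\zeta\in L^2$ and any signal $s$ of the loop, define the deterministic signal
\[
s^\zeta(j)=\E\{s(j)\zeta\}.
\]
By linearity, these signals satisfy \eqref{eq:controller}, \eqref{eq:loop} and \eqref{eq:series}. They describe the limiting error through
\begin{equation}\label{eq:dual}
\im\bar\Sigma_z=\big\{z^\zeta(0):\ \zeta\in L^2,\ \ y^\zeta(j)=0\text{ for all }j<0\big\}.
\end{equation}
Indeed, the condition on $\zeta$ says that $\zeta\perp\Y$, and then $z^\zeta(0)=\E\{e\zeta\}$. This vector lies in $\im\bar\Sigma_z$, because $e$ does so almost surely. Conversely, $\zeta=e^Ta$ is orthogonal to $\Y$ for every vector $a$, and gives $z^\zeta(0)=\bar\Sigma_za$.

\subsection{The range of the limiting error}
A \emph{decaying past} of a vector $r$ under a matrix $M$ is a sequence $(r(j))_{j\le0}$ such that $r(0)=r$, $r(j+1)=Mr(j)$ for $j<0$, and $r(j)\to0$ as $j\to-\infty$. The following description of the unstable subspace is standard.

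\begin{lemma}\label{lem:past}
A vector has a decaying past under $M$ if and only if it lies in $\U(M)$. The past can then be chosen to decay geometrically.
\end{lemma}
\begin{proof}
The restriction of $M$ to $\U(M)$ has a stable inverse, whose powers give a geometrically decaying past.

Conversely, the vectors that have a decaying past form a subspace $\mathcal V$. Every term of such a past lies in $\mathcal V$, so $\mathcal V\subseteq M\mathcal V$. Comparing dimensions shows that $M$ maps $\mathcal V$ bijectively onto itself. Hence $(M|_{\mathcal V})^{-k}r=r(-k)\to0$ for every $r\in\mathcal V$. Thus $(M|_{\mathcal V})^{-1}$ is stable, and $\mathcal V\subseteq\U(M)$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop:range}
Under Assumptions~\ref{as:stable} and~\ref{as:steady},
\begin{equation}\label{eq:sandwich}
\U(A_z)\ \subseteq\ \im\bar\Sigma_z\ \subseteq\ \R^{n_x}\times\U(A_c).
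\end{equation}
Consequently, $\im\bar\Sigma_c=\U(A_c)$.
\end{proposition}
\begin{proof}
We first note that $z^\zeta(j)\to0$ as $j\to-\infty$, for every $\zeta\in L^2$. As $j$ varies, each entry of $\eta(j)+Gv(j)$ forms an orthogonal sequence of constant norm. By Bessel's inequality, its correlation with $\zeta$ tends to zero. The claim follows from \eqref{eq:series}, since $\sum_i\|(A_z')^i\|<\infty$.

\emph{Second inclusion.} Suppose that $y^\zeta(j)=0$ for $j<0$. Then \eqref{eq:controller} gives $x_c^\zeta(j+1)=A_cx_c^\zeta(j)$ for $j<0$. So $x_c^\zeta(0)$ has a decaying past under $A_c$ and lies in $\U(A_c)$ by Lemma~\ref{lem:past}. Now apply \eqref{eq:dual}.

\emph{First inclusion.} Let $r\in\U(A_z)$, with a geometrically decaying past $r(j)$ under $A_z$, and put
\begin{equation}\label{eq:zeta}
\zeta=-\sum_{j<0}v(j)^T\Sigma_v^{-1}C_zr(j)\ \in L^2 .
\end{equation}
Then $\eta^\zeta(j)=0$ and $v^\zeta(j)=-C_zr(j)$ for $j<0$. By \eqref{eq:loop} and $A_z=A_z'-GC_z$, both $z^\zeta(j)$ and $r(j)$ solve
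\[
s(j+1)=A_z's(j)-GC_zr(j),\qquad j<0.
\]
Their difference $d$ is bounded and satisfies $d(j)=(A_z')^kd(j-k)$ for all $j\le0$ and $k\geq0$. Since $A_z'$ is stable, $d=0$. Hence $z^\zeta(0)=r$ and $y^\zeta(j)=C_zr(j)+v^\zeta(j)=0$ for $j<0$. By \eqref{eq:dual}, $r\in\im\bar\Sigma_z$.

Finally, $\Pi=\begin{bmatrix}0&I_{n_c}\end{bmatrix}$ is surjective and satisfies $\Pi A_z=A_c\Pi$. It therefore maps each generalized eigenspace of $A_z$ onto the corresponding one of $A_c$, so $\Pi\,\U(A_z)=\U(A_c)$. Also, $\im\bar\Sigma_c=\im(\Pi\bar\Sigma_z\Pi^T)=\Pi\im\bar\Sigma_z$, because $\bar\Sigma_z\ge0$. Applying $\Pi$ to \eqref{eq:sandwich} gives the last claim.
\end{proof}

\subsection{Convergence to $\diag(P,0)$}
Proposition~\ref{prop:range} already decides whether the error in the controller state vanishes. It remains to identify the plant block. Consider the plant's ARE
\begin{equation}\label{eq:are}
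P=APA^T+\Sigma_w-APC^T(CPC^T+\Sigma_v)^{-1}CPA^T .
\end{equation}
To a solution $P\ge0$ we associate $L=APC^T(CPC^T+\Sigma_v)^{-1}$ and $F=A-LC$.

\begin{definition}[\citealp{CGS}]
A solution $P\ge0$ of \eqref{eq:are} is \emph{strong} if $\rho(F)\le1$, and \emph{stabilizing} if $\rho(F)<1$.
\end{definition}

There may be several solutions $P\geq 0$. For $A=2$, $C=\Sigma_v=1$ and $\Sigma_w=0$, both $0$ and $3$ solve \eqref{eq:are}. The next lemma shows that the first inclusion in \eqref{eq:sandwich} selects the strong one.

\begin{lemma}\label{lem:plant}
Let Assumption~\ref{as:circle} hold, and let $P\ge0$ solve \eqref{eq:are} with $\U(A)\subseteq\im P$. Then $P$ is stabilizing and is the only strong solution.
\end{lemma}
\begin{proof}
Any solution $P\geq0$ satisfies $P=FPA^T+\Sigma_w$ by \eqref{eq:are}, and $FPC^T=L\Sigma_v$ by the definition of $L$. Hence, for every matrix $K$ of the same size as $L$,
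\begin{equation}\label{eq:identity}
P=FP(A-KC)^T+\Sigma_w+L\Sigma_vK^T.
\end{equation}

Suppose that $q^HF=\lambda q^H$ with $q\ne0$ and $|\lambda|\ge1$. Taking $K=L$ gives
\[
(1-|\lambda|^2)\,q^HPq=q^H\Sigma_wq+q^HL\Sigma_vL^Tq .
\]
The left side is nonpositive and the terms on the right are nonnegative, so all vanish. Thus $q^H\Sigma_w=0$ and $q^HL=0$, and therefore $q^HA=\lambda q^H$. Assumption~\ref{as:circle} forces $|\lambda|>1$, and so $q^HP=0$. Then $q^H$ annihilates $\U(A)$, and with it the generalized eigenspace of $A$ for $\lambda$. As a left eigenvector for $\lambda$, it also annihilates all the other generalized eigenspaces. This contradicts $q\neq0$, so $\rho(F)<1$.

Let $\tilde P$ be a strong solution, with associated matrices $\tilde L$ and $\tilde F$. Write \eqref{eq:identity} for $P$ with $K=\tilde L$, and subtract the transpose of \eqref{eq:identity} for $\tilde P$ with $K=L$. This gives $P-\tilde P=F(P-\tilde P)\tilde F^T$. Since $\rho(F)\rho(\tilde F)<1$, iterating this equation yields $P=\tilde P$.
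\end{proof}

\begin{theorem}[Theorem~1 of \citealp{US}]\label{thm:main}
Let Assumptions~\ref{as:stable}--\ref{as:circle} hold. Then $\Sigma_z(k)$, started from $\Sigma_0$, converges to $\diag(P,0)$, where $P$ is the unique strong solution of \eqref{eq:are}, if and only if $\rho(A_c)\le1$.
\end{theorem}
\begin{proof}
By \eqref{eq:limit}, $\Sigma_z(k)\to\bar\Sigma_z$. If $\rho(A_c)>1$, then $\bar\Sigma_c\ne0$ by Proposition~\ref{prop:range}, so the limit is not of the form $\diag(P,0)$ for any $P$.

If $\rho(A_c)\le1$, then $\bar\Sigma_c=0$ by the same proposition. Since $\bar\Sigma_z\ge0$, this means $\bar\Sigma_z=\diag(P,0)$ for some $P\ge0$. As $\Sigma_v>0$, we may pass to the limit in \eqref{eq:rde}, and the upper left block of the resulting equation is \eqref{eq:are}. The triangular form of $A_z$ and \eqref{eq:sandwich} give
\[
\U(A)\times\{0\}\subseteq\U(A_z)\subseteq\im\bar\Sigma_z,
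\]
so $\U(A)\subseteq\im P$. By Lemma~\ref{lem:plant}, $P$ is the unique strong solution.
\end{proof}

\begin{corollary}\label{cor:problem}
Under Assumptions~\ref{as:stable}, \ref{as:steady} and~\ref{as:attacker}, a solution of Problem~\ref{prob} exists exactly when $\rho(A_c)\le1$.
\end{corollary}
\begin{proof}
The conditional mean is unbiased and has the smallest error, so a solution exists if and only if $\bar\Sigma_c=0$. Apply Proposition~\ref{prop:range}.
\end{proof}

\section{Consequences for the defence}
\citet{US} discuss an unstable controller as a defence. The proof above shows how much such a controller hides.

\begin{corollary}\label{cor:defence}
Let Assumptions~\ref{as:stable}, \ref{as:steady} and~\ref{as:attacker} hold, and let $a\in\R^{n_c}$. The attacker can estimate $a^Tx_c(k)$ with mean square error tending to zero if and only if $a\perp\U(A_c)$. Moreover, let $r\in\U(A_z)$ be nonzero, with controller component $r_c$ and geometrically decaying past $r(j)$. Then, for all $k\ge0$,
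\begin{equation}\label{eq:floor}
a^T\Sigma_c(k)a\ \ge\ \frac{(a^Tr_c)^2}{\sum_{j<0}r(j)^TC_z^T\Sigma_v^{-1}C_zr(j)} .
\end{equation}
\end{corollary}
\begin{proof}
The least mean square error $a^T\Sigma_c(k)a$ decreases to $a^T\bar\Sigma_ca$, which is zero if and only if $a\perp\im\bar\Sigma_c=\U(A_c)$. For $\zeta$ in \eqref{eq:zeta} we have $\E\{e\zeta\}=r\ne0$, so $\E\{\zeta^2\}>0$. This second moment is the denominator in \eqref{eq:floor}. The Cauchy--Schwarz inequality gives $(a^Tr_c)^2\le a^T\bar\Sigma_ca\,\E\{\zeta^2\}$.
\end{proof}

Each eigenvalue of $A_c$ outside the unit circle, counted with algebraic multiplicity, thus protects one dimension of the controller state. The bound \eqref{eq:floor} does not depend on the process noise.

\section{Examples}
\subsection{A loop that can be solved by hand}
Take $A=0$, $B=C=1$, $\Sigma_w=0$, $\Sigma_v=1$ and $(A_c,B_c,C_c,D_c)=(\alpha,1,-\alpha^2,-\alpha)$ with $\alpha\ne0$. Then $G=[-\alpha\ \ 1]^T$, $(A_z')^2=0$ and $A_z'G=0$. By \eqref{eq:series},
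\[
x_c(k)=v(k-1),\qquad y(k)=v(k)-\alpha v(k-1).
\]
The measurements $y(0),\dots,y(k-1)$ reveal the standard Gaussian vector $(v(-1),\dots,v(k-1))$ except for its component along $(1,\alpha,\dots,\alpha^k)$. Hence
\[
\Sigma_c(k)=\frac{\alpha^{2k}}{1+\alpha^2+\dots+\alpha^{2k}} .
\]
This decays geometrically if $|\alpha|<1$, equals $1/(k+1)$ if $|\alpha|=1$, and tends to $1-\alpha^{-2}$ if $|\alpha|>1$. In the last case, $r(j)=\alpha^jG$ is a decaying past under $A_z$, and the right side of \eqref{eq:floor} with $a=1$ is $1-\alpha^{-2}$. The bound is therefore attained in the limit.

\subsection{The three-tank example}
The unstable controller simulated by \citet{US} stabilizes a three-tank system and has reported eigenvalues $1.5$, $-0.5175$ and $-0.1066$. By Proposition~\ref{prop:range}, $\bar\Sigma_c$ has rank one. The attacker cannot recover the whole controller state, but it does recover two independent linear combinations of it with vanishing mean square error.

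\section{Conclusion and future work}
We have proved the confidentiality theorem of \citet{US} without the convergence theory of Riccati equations. In a stable linear Gaussian loop in steady state with $\Sigma_v>0$, the directions hidden from the attacker are end points of zero-output trajectories that decay backwards in time. Their controller components form the unstable subspace of $A_c$, which explains the threshold $\rho(A_c)\le1$.

The argument gives no convergence rate, and we have not revisited the separate results of \citet{US} on exponential convergence and time-invariant observers. A finite-horizon version of \eqref{eq:dual} may give rates for controller poles on the unit circle. It may also be worth applying \eqref{eq:dual} to an attacker who reads only some of the sensor and actuator signals.

\end{document}
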